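\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{property}{Property}
\newcommand{\SPECC}{\textnormal{\textsc{SPECC}}}
\newcommand{\minecc}{\textnormal{\textsc{MinECC}}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Nested Edge-Colored Clustering Across Node Weightings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft-penalized edge-colored clustering deletes edges and nodes from an edge-colored hypergraph, at minimum cost, until no node lies in edges of two colors. For fixed node weights, Sairam, Yalam, and Veldt find $3$-approximate solutions that are \emph{nested}: as a global node penalty rises, the deleted nodes shrink and the deleted edges grow. We ask what nestedness costs when the node weights vary as well. For nonnegative combinations of $m$ weightings, we give a combinatorial nested $(\sqrt{8m}+4)$-approximation and show that no factor below $1+\sqrt m$ is possible. In rank $r$ the best factor is $\Theta(\min\{\sqrt m,r\})$. For the degree-based penalties $\gamma d_v^{\theta}$, with $\gamma\geq0$ and $\theta\in[0,1]$, no constant factor is possible, and the best factor is $\Theta((\log\Delta/\log\log\Delta)^{1/4})$ for maximum degree $\Delta$. Finally, if only the deleted nodes must be nested, the best factor over \emph{all} node weightings drops from $\Theta(r)$ to $\Theta(r^{1/3})$. Our algorithms are deterministic, take polynomial time, and allow any number of colors. Our lower bounds are unconditional and use two colors.
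\end{abstract}

\section{Introduction}
Edge-colored clustering (ECC) groups data points according to the categories of the multiway interactions they take part in~\cite{amburg}. The data is a hypergraph with colored edges, and the task is to delete a lightest set of edges so that every node sees at most one color. Some nodes fit no category, such as salt in a hypergraph of recipes colored by cuisine. This has led to variants in which nodes may be deleted as outliers, either subject to a budget~\cite{crane,lee} or at a price.

The priced variant, Soft-Penalized ECC (\SPECC), was introduced by Sairam, Yalam, and Veldt~\cite{syv}. Deleting node $v$ costs $\gamma w(v)$, where $w$ is a node weighting and $\gamma$ is a global parameter. They give a $3$-approximation whose solutions are \emph{nested} in $\gamma$, so that raising $\gamma$ never creates an outlier or restores an edge.

Their experiments show that the weighting matters too. They compare the weights $1$, $\sqrt{d_v}$, and $d_v$, where $d_v$ is the degree, and find that different weights expose different kinds of outliers. Each step in this list makes every node at least as expensive to delete, so the reasons for wanting nestedness in $\gamma$ apply here as well. However, the guarantee in~\cite{syv} concerns one weighting at a time. We therefore ask: \emph{how well can \SPECC{} be approximated by solutions that stay nested when the node weighting also changes?}

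\paragraph{Our work: tight bounds for nestedness across weightings.}
Table~\ref{tab:results} gives the answer up to constant factors in four settings. In the first, penalties are nonnegative combinations of $m$ given weightings. Handling each weighting separately with the algorithm of~\cite{syv} gives a factor of $3m$. We obtain $\sqrt{8m}+4$ and prove a lower bound of $1+\sqrt m$. The main idea is to supplement a private chain of edge deletions for each weighting with a shared chain, which all weightings pay for at equal rates.

We then consider the penalties $\gamma d_v^\theta$ with $\theta\in[0,1]$, which interpolate the three weightings above. This family has only two parameters, yet it admits no constant factor. We determine the order of growth by showing that it behaves like a combination of about $\sqrt{\log\Delta/\log\log\Delta}$ weightings. Finally, someone who only wants to compare outliers needs only the deleted \emph{nodes} to be nested. Over all weightings, this relaxation reduces the best factor from linear in the rank to its cube root.

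\begin{table}[t]
\centering
\caption{Best possible approximation factors, for rank at most $r$ and degrees at most $\Delta$.}
\label{tab:results}
\begin{tabular}{llll}
\toprule
Node penalties & What is nested & Best factor & Theorems\\
\midrule
Combinations of $m$ weightings & Nodes and edges & $\Theta(\min\{\sqrt m,r\})$ & \ref{thm:rank}, \ref{thm:lower}, \ref{thm:main}\\
$\gamma d_v^\theta$ with $\theta\in[0,1]$ & Nodes and edges & $\Theta((\log\Delta/\log\log\Delta)^{1/4})$ & \ref{thm:degree}\\
All weightings & Nodes and edges & $\Theta(r)$ & \ref{thm:rank}, \ref{thm:lower}\\
All weightings & Nodes only & $\Theta(r^{1/3})$ & \ref{thm:node}, \ref{thm:nodelower}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and related work}
Let $H=(V,E,C,\ell)$ be a hypergraph with edge colors $\ell\colon E\to C=[k]$ and edge weights $w(e)\geq0$. Parallel edges are allowed, and we assume there are no isolated nodes or empty edges. The rank is $r=\max_e|e|$ and the size is $N=\sum_v d_v$. The weight of a set is the sum of the weights of its elements.

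For $X\subseteq E$, let $\chi_v(X)$ be the number of colors among the edges that contain $v$ and lie outside $X$. The nodes still \emph{conflicted} after deleting $X$ are
\[
R(X)=\{v\in V\colon \chi_v(X)\geq2\}.
\]
This set shrinks as $X$ grows. A pair of deletion sets $(D_E,D_V)$ is feasible if $R(D_E)\subseteq D_V$. For a penalty vector $\pi\in\mathbb R_{\geq0}^V$, its \SPECC{} cost is $w(D_E)+\pi(D_V)$. The optimal cost is therefore
\begin{equation}\label{eq:opt}
\OPT(\pi)=\min_{X\subseteq E}\ w(X)+\pi(R(X)).
\end{equation}
The problem without node deletions is \minecc{}. Runtimes count elementary operations on real numbers.

\paragraph{Prior algorithms for ECC.}
Amburg et al.~\cite{amburg} gave LP-based algorithms for \minecc{} and an $r$-approximation by majority vote. Crane et al.~\cite{crane} obtained a greedy $r$-approximation with budgeted node deletions. Veldt~\cite{veldt} improved the LP rounding and related \minecc{} to vertex cover. We will use the fact that weighted \minecc{} has a deterministic $2$-approximation running in $O(N)$ time~\cite[Theorem 3.1]{han}. For a single penalty vector, \SPECC{} has a $(2-2/k)$-approximation~\cite{syv}. In particular it can be solved exactly for two colors, so our lower bounds are due to nestedness alone.

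\paragraph{Incremental and universal approximation.}
Nested solutions along a single ordered parameter have been studied for facility location and covering problems~\cite{plaxton,lin}, and recently for vertex cover in growing trees~\cite{baligacs}. The closest work with several independent demands is on universal set cover. There each of $m$ elements is assigned to a set before the subset to be covered is known. Jia et al.~\cite{jia} gave an $O(\sqrt{m\log m})$ guarantee and an $\Omega(\sqrt m)$ lower bound. Ezra et al.~\cite{ezra} transferred the guarantee to arbitrary monotone subadditive costs by an exponential-time reduction. This covers the special case of our problem in which each weighting has coefficient $0$ or $\infty$, and Theorem~\ref{thm:lower} is a lower bound of the same type. Our algorithm handles arbitrary coefficients in polynomial time, with no logarithmic loss.

\paragraph{Cost sharing.}
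Mechanisms based on cross-monotonic cost shares serve a set of players that grows with the bids~\cite{moulin}, and their social cost objective~\cite{rs} has the form~\eqref{eq:opt}. Immorlica et al.~\cite{imm} proved that such shares can recover only a polynomially small fraction of the cost of a vertex cover. Our setting has no payments to recover, but we adapt their symmetry argument in Theorem~\ref{thm:nodelower}.

\section{Nestedness across node weightings}
A \emph{penalty family} assigns a penalty vector $\pi^x$ to each parameter $x$ in a partially ordered set, so that $x\leq y$ implies $\pi^x\leq\pi^y$. All vectors are compared coordinatewise. We study three families.
\begin{enumerate}
\item The \emph{linear family} of weightings $w_1,\dots,w_m\in\mathbb R_{\geq0}^V$ has parameters $\gamma\in\mathbb R_{\geq0}^m$ and penalties $\sum_j\gamma_jw_j$.
\item The \emph{degree family} has parameters $(\gamma,\theta)\in\mathbb R_{\geq0}\times[0,1]$ and penalties $\gamma d_v^\theta$.
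\item The \emph{full family} has every $\pi\in\mathbb R_{\geq0}^V$ as a parameter. It is the linear family of the $|V|$ node indicator vectors.
\end{enumerate}

\begin{property}\label{prop:nested}
A choice of feasible solutions $(D_E^x,D_V^x)$, one per parameter, is a \textbf{nested $p$-approximation} if each costs at most $p\cdot\OPT(\pi^x)$ under $\pi^x$, and
\[
x\leq y\quad\Longrightarrow\quad D_V^y\subseteq D_V^x\ \text{ and }\ D_E^x\subseteq D_E^y.
\]
If the condition on edges is dropped, we call it a \textbf{node-nested $p$-approximation}.
\end{property}
For a single weighting, the first notion is that of~\cite{syv}. A \emph{randomized} approximation of either kind is a distribution over choices satisfying the required inclusions, with the cost bound holding in expectation at each parameter. Any guarantee for the full family carries over to every other family.

\subsection{Approximations via simple rules}
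For a linear family, we can run the algorithm of~\cite{syv} on each weighting, take the union of the deleted edges, and intersect the deleted nodes. The result is nested and costs at most $\sum_j3\,\OPT(\gamma_jw_j)\leq3m\,\OPT(\sum_j\gamma_jw_j)$.

Majority vote~\cite{amburg,crane} gives a second simple rule. For each node $v$, fix a color of maximum total weight among its edges. Let $A_v$ be the set of its edges of other colors, and let $a_v=w(A_v)$.

\begin{observation}\label{obs:majority}
For every $X\subseteq E$, we have $\sum_{v\notin R(X)}a_v\leq r\,w(X)$.
\end{observation}
\begin{proof}
If $v\notin R(X)$, the edges of $X$ containing $v$ have total weight at least $a_v$. Each edge is counted for at most $r$ nodes.
\end{proof}

\begin{theorem}\label{thm:rank}
The full family has a nested $r$-approximation, computable in $O(N)$ time per parameter.
\end{theorem}
\begin{proof}
Let $D_V=\{v\colon\pi_v<a_v\}$ and $D_E=\bigcup_{v\notin D_V}A_v$. These solutions are feasible and nested. For every $X$, the cost is at most $\sum_v\min\{\pi_v,a_v\}\leq r\,w(X)+\pi(R(X))$.
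\end{proof}

\subsection{Lower bounds for linear families}
The $n\times n$ \emph{grid} has node set $[n]\times[n]$, an edge of color $1$ for each row, and an edge of color $2$ for each column. All its edges have weight $1$, and its rank is $n$. Part (b) below uses this instance. Part (a) joins $m$ copies of the classical ski-rental example at a common purchase.

\begin{theorem}\label{thm:lower}
The following hold for two colors and linear families of $m$ weightings.
\begin{enumerate}
\item[(a)] For every $p<1+\sqrt m$, some instance has no nested $p$-approximation.
\item[(b)] For every $r$ and every $p<\frac12\min\{\lfloor\sqrt m\rfloor,r\}$, some instance of rank at most $r$ has no randomized nested $p$-approximation.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We may assume $p>1$. Choose $\delta>0$ with $(p-1)^2<m(1-2p\delta)$, an integer $K>p/\delta$, and a number $B>\max\{p,K/\delta\}$. Create nodes $v_{j,i}$ for $j\in[m]$ and $i\in[K]$. One edge $e^*=V$ has color $1$ and weight $1$, so $\OPT\leq1$ at every parameter. Each node also has a singleton edge of color $2$ and weight $\delta$. Let $w_j(v_{j,i})=B^{-2i}$, and let $w_j$ vanish on all other nodes.

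Suppose a nested $p$-approximation exists. Let $\gamma^{j,i}$ have $j$th coordinate $B^{2i+1}$ and all other coordinates zero. At this parameter, each of $v_{j,1},\dots,v_{j,i}$ has penalty at least $B>p$ and must be kept. Thus either $e^*$ is deleted or all $i$ of their singleton edges are. The other nodes have total penalty at most $K/B<\delta$, so $\OPT\leq(i+1)\delta$.

Since $K\delta>p$, edge $e^*$ is deleted at $\gamma^{j,K}$. Let $i_j$ be the first $i$ for which it is deleted at $\gamma^{j,i}$, and put $y_j=(i_j-1)\delta$. By nestedness, the solution at $\gamma^{j,i_j}$ deletes $e^*$ as well as the singleton edges of $v_{j,1},\dots,v_{j,i_j-1}$. Hence
\[
1+y_j\leq p(y_j+2\delta)\quad\Longrightarrow\quad y_j\geq\frac{1-2p\delta}{p-1}.
\]
The solution at $\sum_j\gamma^{j,K}$ deletes all these edges for every $j$, so $1+\sum_jy_j\leq p$. This gives $m(1-2p\delta)\leq(p-1)^2$, a contradiction.

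(b) Take the grid with $n=\min\{\lfloor\sqrt m\rfloor,r\}$. The weightings are its $n^2$ node indicators, padded with zero vectors. Consider a randomized nested $p$-approximation. When node $v$ has penalty $B$ and all others have penalty $0$, we have $\OPT\leq1$, so $v$ is deleted with probability at most $p/B$. At this parameter, the probabilities of deleting its row and of deleting its column therefore sum to at least $1-p/B$.

By symmetry, assume the column probability averages at least $(1-p/B)/2$ over all nodes, and pick a row on which it averages at least this much. Give penalty $B$ to every node in that row and $0$ to the rest. Then $\OPT\leq1$, while nestedness forces at least $n(1-p/B)/2$ column deletions in expectation. Letting $B\to\infty$ gives $p\geq n/2$.
\end{proof}

\section{A nested \texorpdfstring{$O(\sqrt m)$}{O(sqrt m)}-approximation}
To match these lower bounds, an algorithm must overcome two difficulties.

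\paragraph{Challenge 1: private deletions add up.}
Edges deleted for one weighting must stay deleted when other weightings are turned on. If the weightings act separately, they may choose $m$ different edge sets where one would have served them all.

\paragraph{Challenge 2: shared deletions must suit every group.}
Any group of weightings may be active, at any relative scales. We need one chain of deletions that serves every large group with a cheap common solution.

\medskip
We address both with a continuous form of the local-ratio method~\cite{bye}. All weightings raise edge loads at the same rate, so a large group pays for its common solution quickly. The idea of equal rates comes from Phragm\'en's sequential voting rule (see~\cite{peters}), with weightings in the role of voters.

\subsection{Building chains of deletions}
Algorithm~\ref{alg:raise} maintains a load $s_e\leq w(e)$ on each edge and calls the edge \emph{tight} when $s_e=w(e)$. Each iteration makes a new edge tight, so there are at most $|E|$ iterations. The tight set $T(\tau)$ at time $\tau$ is a growing, right-continuous step function, which we hold constant after termination.

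\begin{algorithm}[t]
\caption{\textsc{Raise}$(J,\sigma)$}
\label{alg:raise}
\begin{algorithmic}[1]
\Require Indices $J\subseteq[m]$ of weightings, speed $\sigma>0$
\Ensure A chain of edge sets $T(\tau)$ for $\tau\geq0$
\State At time $0$, set $s_e\gets0$ for all $e\in E$, and $T\gets\{e\colon w(e)=0\}$
\While{$J'=\{j\in J\colon w_j(R(T))>0\}$ is nonempty}
\State For each $v\in R(T)$, pick edges $e_v,f_v\notin T$ that contain $v$ and have different colors
\State Each pair $(j,v)\in J'\times R(T)$ raises both $s_{e_v}$ and $s_{f_v}$ at rate $\sigma w_j(v)/w_j(R(T))$
\State Advance time until a new edge is tight, then set $T\gets\{e\colon s_e=w(e)\}$
\EndWhile
\State \Return the set $T$ as a function of time
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:raise}
In \textnormal{\textsc{Raise}}$(J,\sigma)$, each $j\in J$ adds total load at most $2\sigma\tau$ by time $\tau$. If $w_j(R(T(\tau)))>0$, then for every $X\subseteq E$ the load it has added to edges of $X$ is at least
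\[
\sigma\tau\left(1-\frac{w_j(R(X))}{w_j(R(T(\tau)))}\right).
\]
\end{lemma}
\begin{proof}
While $j\in J'$, its rates sum to $\sigma$ over the nodes, and each node loads two edges. This proves the first claim.

For the second, consider any time before $\tau$, with tight set $T$. If $v\in R(T)\setminus R(X)$, then at least one of $e_v,f_v$ belongs to $X$. Weighting $j$ therefore loads $X$ at rate at least
\[
\sigma\,\frac{w_j(R(T)\setminus R(X))}{w_j(R(T))}
\geq\sigma\left(1-\frac{w_j(R(X))}{w_j(R(T))}\right)
\geq\sigma\left(1-\frac{w_j(R(X))}{w_j(R(T(\tau)))}\right),
\]
where the last step uses $R(T)\supseteq R(T(\tau))$. Integrating over $[0,\tau]$ finishes the proof.
\end{proof}

\subsection{Combining private and shared chains}
Algorithm~\ref{alg:main} builds a private chain $P_j$ for each weighting and one shared chain $S$. These $m+1$ runs have separate loads, and none depends on $\gamma$. The parameter only determines where each chain is stopped. A private chain stops when its own remaining penalty is small, and the shared chain stops when the total remaining penalty is small.

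The input $\eta$ trades the guarantee on edge costs against the guarantee on penalties. We use $\eta=1$ here and a larger value in Section~\ref{sec:degree}. Each function $z_j$ in the algorithm is nonincreasing, right-continuous, and eventually zero, so the stopping times exist.

\begin{algorithm}[t]
\caption{Nested Approximation for a Linear Family}
\label{alg:main}
\begin{algorithmic}[1]
\Require Hypergraph $H$, weightings $w_1,\dots,w_m$, a fixed $\eta>0$, parameter $\gamma\in\mathbb R_{\geq0}^m$
\Ensure Deletion sets $(D_E,D_V)$
\State $\alpha\gets\sqrt{2m}$; \ $\varepsilon\gets2\eta/\alpha$
\State $S\gets\textsc{Raise}([m],1/\alpha)$ \Comment{Shared chain}
\For{$j=1,\dots,m$}
\State $P_j\gets\textsc{Raise}(\{j\},1)$ \Comment{Private chain}
\State Define $z_j(\tau)=\gamma_j\,w_j\big(R(P_j(\tau)\cup S(\tau))\big)$
\State $t_j\gets\min\{\tau\geq0\colon z_j(\tau)\leq\varepsilon\tau\}$
\EndFor
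\State $t_0\gets\min\{\tau\geq0\colon\sum_{j=1}^m z_j(\tau)\leq\eta\tau\}$
\State $D_E\gets S(t_0)\cup\bigcup_{j=1}^mP_j(t_j)$; \ $D_V\gets R(D_E)$
\State \Return $(D_E,D_V)$
\end{algorithmic}
\end{algorithm}

For the analysis, fix $\gamma$ and an arbitrary $X\subseteq E$. Sums over $j$ range over $[m]$. Write
\[
\pi=\sum_j\gamma_jw_j,\qquad b_j=\gamma_jw_j(R(X)),\qquad b=\sum_jb_j=\pi(R(X)).
\]

\begin{lemma}\label{lem:times}
The stopping times of Algorithm~\ref{alg:main} satisfy the following.
\begin{enumerate}
\item[(a)] $w(P_j(t_j)\setminus X)\leq t_j+b_j/\varepsilon$ for every $j\in[m]$.
\item[(b)] $\sum_jt_j\leq\alpha\,w(X)+b/\varepsilon$.
\item[(c)] $t_0\leq w(X)+b/\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both $\gamma_jw_j(R(P_j(\tau)))$ and $\gamma_jw_j(R(S(\tau)))$ are at least $z_j(\tau)$. So whenever $z_j(\tau)>0$, Lemma~\ref{lem:raise} shows that by time $\tau$ weighting $j$ has added load at least
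\begin{equation}\label{eq:load}
\sigma\tau\left(1-\frac{b_j}{z_j(\tau)}\right)
\end{equation}
to $X$. This holds in its private run with $\sigma=1$ and in the shared run with $\sigma=1/\alpha$.

For $0<\tau<t_j$ we have $z_j(\tau)>\varepsilon\tau$, so~\eqref{eq:load} is at least $\sigma(\tau-b_j/\varepsilon)$. Letting $\tau$ increase to $t_j$, we see that in each of the two runs, $j$ adds load at least $\sigma(t_j-b_j/\varepsilon)$ to $X$ by time $t_j$. This is also true when $t_j=0$.

(a) At time $t_j$, the private run has total load at most $2t_j$, of which at least $t_j-b_j/\varepsilon$ lies on $X$. The remaining load covers the weight of the tight edges outside $X$.

(b) In the shared run, the total load on $X$ never exceeds $w(X)$. Thus $\sum_j(t_j-b_j/\varepsilon)/\alpha\leq w(X)$.

(c) Assume $t_0>0$ and take $0<\tau<t_0$, so that $z=\sum_jz_j(\tau)>\eta\tau$. For each $j$ with $z_j(\tau)>0$, applying~\eqref{eq:load} to its private run gives $w(X)\geq\tau(1-b_j/z_j(\tau))$. Averaging these inequalities with weights $z_j(\tau)/z$ gives
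\[
w(X)\geq\tau(1-b/z)\geq\tau-b/\eta.
\]
Now let $\tau$ increase to $t_0$.
\end{proof}

\begin{lemma}\label{lem:cost}
For every fixed $\eta>0$, the solutions of Algorithm~\ref{alg:main} are feasible and nested. For every $X\subseteq E$ they satisfy
\[
w(D_E)+\pi(D_V)\leq(2\alpha+3\eta+1)\,w(X)+\Big(\frac{2\alpha}{\eta}+2\Big)\pi(R(X)).
\]
\end{lemma}
\begin{proof}
Feasibility holds because $D_V=R(D_E)$. Increasing $\gamma$ can only increase the functions $z_j$, and hence the stopping times. The chains do not depend on $\gamma$, so $D_E$ grows and $D_V$ shrinks.

By Lemma~\ref{lem:raise}, $w(S(t_0))\leq2mt_0/\alpha=\alpha t_0$. Together with Lemma~\ref{lem:times}(a), this gives
\[
w(D_E)\leq w(X)+\sum_jt_j+b/\varepsilon+\alpha t_0.
\]
For $\tau_j=\min\{t_j,t_0\}$, the set $D_E$ contains $P_j(\tau_j)\cup S(\tau_j)$. Therefore
\[
\pi(D_V)\leq\sum_jz_j(\tau_j)\leq\sum_j\big(z_j(t_j)+z_j(t_0)\big)\leq\varepsilon\sum_jt_j+\eta t_0.
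\]
Adding these bounds and applying Lemma~\ref{lem:times}(b) and (c), the cost is at most
\begin{align*}
&w(X)+\frac b\varepsilon+(1+\varepsilon)\Big(\alpha\,w(X)+\frac b\varepsilon\Big)+(\alpha+\eta)\Big(w(X)+\frac b\eta\Big)\\
&\qquad=(1+2\alpha+\varepsilon\alpha+\eta)\,w(X)+\Big(2+\frac2\varepsilon+\frac\alpha\eta\Big)b.
\end{align*}
Substituting $\varepsilon=2\eta/\alpha$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:main}
With $\eta=1$, Algorithm~\ref{alg:main} is a polynomial-time nested $(\sqrt{8m}+4)$-approximation for every linear family of $m$ weightings. For rank at most $r$, the best possible factor is $\Theta(\min\{\sqrt m,r\})$, with or without randomization.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:cost} to an optimal $X$ in~\eqref{eq:opt}. Both coefficients are at most $2\alpha+4=\sqrt{8m}+4$. An iteration of \textsc{Raise} takes $O(|J|N)$ time, so all chains can be built once in $O(m|E|N)$ time. Each $z_j$ has at most $|E|$ jumps, so the stopping times can be found in polynomial time by scanning the intervals between jumps. The last claim follows by combining this with Theorems~\ref{thm:rank} and~\ref{thm:lower}(b).
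\end{proof}

\section{Nestedness for degree-based weights}\label{sec:degree}
We now turn to the penalties $\gamma d_v^\theta$. Let $\Delta$ be an upper bound on the degrees, which we may take to be larger than any fixed constant, and let $L=\ln\Delta$. We approximate the degree family by a linear family. Grouping nodes whose degrees agree within a constant factor would require about $L$ weightings. Overlapping weightings that are Gaussian functions of $\ln d_v$ need only about $\sqrt L$. To preserve nestedness, their coefficients must be nondecreasing in $\theta$.

\begin{lemma}\label{lem:factor}
Let $M$ be a positive integer with $\kappa=L/M^2\geq1$. There are $3M$ weightings $w_j$ and nondecreasing functions $g_j\colon[0,1]\to\mathbb R_{\geq0}$ such that, for all $v\in V$ and $\theta\in[0,1]$,
\[
d_v^\theta\leq\sum_jg_j(\theta)w_j(v)\leq6e^\kappa d_v^\theta.
\]
\end{lemma}
\begin{proof}
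Put $x_v=(\ln d_v)/L\in[0,1]$, so that $d_v^\theta=e^{L\theta x_v}$. We split the nodes into two cases. The weightings defined in each case vanish on the nodes of the other.

\emph{Case $x_v<1/M$.} For each $i\in[M]$, use the indicator of the nodes with $(i-1)/M^2\leq x_v<i/M^2$, with coefficient $e^{\kappa i\theta}$. For these nodes, the coefficient lies between $d_v^\theta$ and $e^\kappa d_v^\theta$.

\emph{Case $x_v\geq1/M$.} For each of the $2M$ points $u\in\{1/M,2/M,\dots,2\}$, use the weighting and coefficient
\[
\widehat w_u(v)=\exp\Big(Lux_v-\frac L2x_v^2\Big),\qquad
\widehat g_u(\theta)=\exp\Big(\frac\kappa2-\frac L2\max\{u-\theta,0\}^2\Big).
\]
The coefficient is nondecreasing in $\theta$, and
\[
\frac{\widehat g_u(\theta)\widehat w_u(v)}{d_v^\theta}=e^{\kappa/2}\cdot
\begin{cases}
\exp\big(-\frac L2(u-\theta-x_v)^2\big)&\text{if }u\geq\theta,\\[2pt]
\exp\big(-L(\theta-u)x_v-\frac L2x_v^2\big)&\text{if }u<\theta.
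\end{cases}
\]
Since $0<\theta+x_v\leq2$, some $u$ satisfies $0\leq u-\theta-x_v<1/M$. Its ratio is at least $1$, which proves the lower bound. For the upper bound, note that the points are spaced $1/M$ apart and that $Lx_v\geq\kappa M$. The ratios therefore sum to at most
\[
e^{\kappa/2}\Big(2\sum_{i\geq0}e^{-\kappa i^2/2}+\sum_{i\geq0}e^{-\kappa i}\Big)\leq e^{\kappa/2}(3.6+1.6)\leq6e^\kappa.\qedhere
\]
\end{proof}

The error $6e^\kappa$ affects only penalties. By choosing $\eta$ so that the penalty coefficient in Lemma~\ref{lem:cost} is constant, we keep this error from multiplying the factor $\sqrt M$.

\begin{theorem}\label{thm:degree}
For hypergraphs with degrees at most $\Delta$, the best factor of a nested approximation for the degree family is
\[
\Theta\bigg(\Big(\frac{\log\Delta}{\log\log\Delta}\Big)^{1/4}\bigg).
\]
The upper bound is attained in polynomial time, and the lower bound holds for two colors.
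\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $M=\lceil\sqrt{8L/\ln L}\,\rceil$. For large $\Delta$ we have $1\leq\kappa\leq(\ln L)/8$. Given $(\gamma,\theta)$, run Algorithm~\ref{alg:main} on the weightings of Lemma~\ref{lem:factor}, with $\gamma_j=\gamma g_j(\theta)$ and $\eta=\alpha=\sqrt{6M}$. The solutions are nested because each $\gamma_j$ is nondecreasing in $\gamma$ and $\theta$.

The true penalties $\pi_v=\gamma d_v^\theta$ and the penalties $\pi'=\sum_j\gamma_jw_j$ satisfy $\pi\leq\pi'\leq6L^{1/8}\pi$. For every $X$, Lemma~\ref{lem:cost} gives
\[
w(D_E)+\pi(D_V)\leq w(D_E)+\pi'(D_V)\leq(5\sqrt{6M}+1)\,w(X)+24L^{1/8}\,\pi(R(X)).
\]
Both coefficients are $O((L/\ln L)^{1/4})$.

\emph{Lower bound.} Let $n$ be the largest integer with $n^{2n^2}\leq\Delta$. Then $n=\Theta(\sqrt{L/\ln L})$, and we may assume $n\geq6$. Let $V$ consist of disjoint groups $V_1,\dots,V_n$ with $|V_i|=n^{n^2-i^2}$. Add an edge $e^*=V$ of color $1$ and weight $\sqrt n$. For each $i$, add $n^{2ni}-1$ parallel edges equal to $V_i$, of color $2$ and total weight $1$. Nodes in $V_i$ then have degree $n^{2ni}\leq\Delta$.

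For $j\in[n]$, consider the parameter $(\gamma_j,\theta_j)=(n^{1/2-n^2-j^2},\,j/n)$. The total penalty of $V_i$ is
\[
n^{n^2-i^2}\cdot n^{1/2-n^2-j^2}\cdot n^{2ij}=n^{1/2-(i-j)^2}.
\]
Thus $V_j$ has penalty $\sqrt n$, and the other groups together have penalty at most $2\sqrt n/(n-1)\leq1$. Deleting those groups and the color-$2$ edges on $V_j$ shows that $\OPT\leq2$.

Suppose there is a nested $p$-approximation with $p<\sqrt n/2$. Its solution at $(\gamma_j,\theta_j)$ costs less than $\sqrt n$, so it keeps $e^*$ and at least one node of $V_j$. It must therefore delete every color-$2$ edge on $V_j$. The parameter $(\gamma_1,1)$ dominates all $n$ of these parameters, so its solution deletes all color-$2$ edges and costs at least $n$. Deleting only $e^*$ costs $\sqrt n$. Hence $p\geq\sqrt n$, a contradiction.
\end{proof}

\section{Nesting only the node deletions}
Theorems~\ref{thm:rank} and~\ref{thm:lower}(b) place the best nested factor for the full family between $r/2$ and $r$. That lower bound forces deleted edges to accumulate. We now let the deleted edges change freely and require only that raising penalties never creates an outlier.

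\subsection{A node-nested \texorpdfstring{$O(r^{1/3})$}{cube-root}-approximation}
Let $\beta=r^{1/3}$, and recall that $a_v$ is the cost of resolving the conflicts at $v$ alone. Algorithm~\ref{alg:node} keeps every node whose penalty reaches $a_v/\beta$, and caps penalties at this level. It then chooses further nodes to keep by minimizing
\[
F_q(Y)=\beta\,w(Y)+\sum_{v\in V}q_vf_v(Y),\qquad f_v(Y)=\min\{2,\chi_v(Y)\},
\]
where $q$ is the vector of capped penalties. The function $f_v$ serves as a submodular substitute for the indicator that $v$ is conflicted. It also rewards needless deletions at nodes that are already resolved, and the cap limits how much those deletions can cost.

\begin{algorithm}[t]
\caption{Node-Nested Approximation for All Weightings}
\label{alg:node}
\begin{algorithmic}[1]
\Require Hypergraph $H$ of rank $r$, penalty vector $\pi$
\Ensure Deletion sets $(D_E,D_V)$
\State $U\gets\{v\colon\pi_v\geq a_v/\beta\}$; \ $q_v\gets\min\{\pi_v,a_v/\beta\}$ for all $v\in V$
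\State $Y\gets$ the inclusion-wise smallest minimizer of $F_q$
\State $Z\gets$ a $2$-approximate \minecc{} solution after removing all nodes outside $U$~\cite{han}
\State \Return $D_E=Y\cup Z$ and $D_V=R(Y)\setminus U$
\end{algorithmic}
\end{algorithm}

The monotonicity in the next lemma follows the standard lattice argument of Topkis~\cite{topkis}.

\begin{lemma}\label{lem:cut}
The function $F_q$ has a unique smallest minimizer $Y(q)$, which can be found with one maximum flow in a network of size $O(N)$. If $q\leq q'$, then $Y(q)\subseteq Y(q')$.
\end{lemma}
\begin{proof}
As a function of $E\setminus Y$, the value $f_v(Y)$ is the rank function of a truncated partition matroid. Hence $f_v$ is submodular and nonincreasing in $Y$. It follows that $F_q$ is submodular, so its minimizers are closed under intersection.

Let $Y=Y(q)$ and $Y'=Y(q')$. Since $F_q$ is submodular and $F_{q'}-F_q$ is nonincreasing,
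\[
F_q(Y\cap Y')-F_q(Y)\leq F_q(Y')-F_q(Y\cup Y')\leq F_{q'}(Y')-F_{q'}(Y\cup Y')\leq0.
\]
Thus $Y\cap Y'$ minimizes $F_q$, which gives $Y\subseteq Y'$.

To compute $Y(q)$, form a network with source $s$ and sink $t$. For each node $v$, add an arc $s\to v$ of capacity $2q_v$, and an arc $v\to(v,c)$ of capacity $q_v$ for each color $c$ at $v$. For each edge $e$, add an arc $e\to t$ of capacity $\beta w(e)$, and an arc $(v,\ell(e))\to e$ of infinite capacity for each $v\in e$.

Consider the finite cuts whose source side meets $E$ in a given set $Y$. Exactly $\chi_v(Y)$ of the vertices $(v,c)$ are forced onto the sink side, so the cheapest placement of $v$ costs $q_v\min\{2,\chi_v(Y)\}$. The cheapest such cut therefore has value $F_q(Y)$. Consequently, the smallest source side of a minimum cut meets $E$ in $Y(q)$.
\end{proof}

\begin{theorem}\label{thm:node}
Algorithm~\ref{alg:node} is a node-nested $(3r^{1/3}+2)$-approximation for the full family. It takes one maximum flow and $O(N)$ further time per parameter.
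\end{theorem}
\begin{proof}
We have $R(Z)\cap U=\varnothing$, so $R(Y\cup Z)\subseteq R(Y)\setminus U$ and the solution is feasible. As $\pi$ increases, $U$ and $q$ grow, and so does $Y$ by Lemma~\ref{lem:cut}. Hence $D_V$ shrinks. The runtime follows from Lemma~\ref{lem:cut} and~\cite{han}.

Fix $X\subseteq E$ and let $b=\pi(R(X))$. By Observation~\ref{obs:majority}, $q(V)\leq b+r\,w(X)/\beta=b+\beta^2w(X)$. Since $\beta w(Y)\leq F_q(Y)\leq F_q(\varnothing)\leq2q(V)$, we obtain
\begin{equation}\label{eq:Y}
w(Y)\leq2\beta\,w(X)+2b/\beta.
\end{equation}
Next, $F_q(Y)\leq F_q(Y\cup X)$ implies $\sum_vq_v\big(f_v(Y)-f_v(Y\cup X)\big)\leq\beta w(X)$. Every term is nonnegative. A node $v\in D_V\setminus R(X)$ has $f_v(Y)=2$, $f_v(Y\cup X)\leq1$, and $q_v=\pi_v$. Therefore
\begin{equation}\label{eq:DV}
\pi(D_V)\leq\beta\,w(X)+\pi(R(X)\setminus U).
\end{equation}
Finally, deleting $X$ together with the sets $A_v$ for $v\in R(X)\cap U$ resolves every conflict in $U$. Since $a_v\leq\beta\pi_v$ on $U$,
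\begin{equation}\label{eq:Z}
w(Z)\leq2w(X)+2\beta\,\pi(R(X)\cap U).
\end{equation}
Adding~\eqref{eq:Y}--\eqref{eq:Z} and using $\beta\geq1$, the cost is at most $(3\beta+2)w(X)+(2\beta+2)b$.
\end{proof}

\subsection{A matching lower bound}
Following the idea of Immorlica et al.~\cite{imm}, we hide a random matching among nodes that can be resolved cheaply. An algorithm that sees one row at a time cannot tell which node belongs to the matching.

\begin{theorem}\label{thm:nodelower}
Every randomized node-nested $p$-approximation for the full family on the $r\times r$ grid has $p\geq(r/45)^{1/3}$. In particular, node-nestedness for $m$ weightings can require a factor of $\Omega(m^{1/6})$.
\end{theorem}
\begin{proof}
Let $h=\lceil8p^2\rceil$. Since $p\geq1$, we have $h\leq9p^2$. If $h>r$, then $r<45p^3$ and we are done, so assume $h\leq r$. For $W\subseteq V$, let $\pi^W$ equal $2p/h$ on $W$ and $0$ elsewhere. If $W$ consists of $h$ nodes in one row, then $\OPT(\pi^W)\leq1$. The solution at $\pi^W$ then deletes at most $h/2$ nodes of $W$ in expectation.

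Put $n=r-h+1$. Independently of the algorithm, choose a uniformly random set $Q$ of $h-1$ columns and a uniformly random bijection $\phi$ from $[n]$ to the other columns. Define
\[
W_i=\{i\}\times(Q\cup\{\phi(i)\})\quad\text{for }i\in[n],\qquad W=W_1\cup\dots\cup W_n.
\]
Conditioned on $W_i$, the node $(i,\phi(i))$ is uniform in $W_i$. It is therefore kept at $\pi^{W_i}$ with probability at least $1/2$. Since $\pi^{W_i}\leq\pi^W$, it is then also kept at $\pi^W$.

Keeping a node requires deleting its row or its column. The $n$ nodes $(i,\phi(i))$ lie in distinct rows and distinct columns, so the expected cost at $\pi^W$ is at least $n/2$. On the other hand, we can delete the columns in $Q$ and all nodes outside these columns, at cost at most $h+2pn/h$. Hence
\[
\frac n2\leq p\Big(h+\frac{2pn}h\Big)\leq ph+\frac n4.
\]
This gives $n\leq4ph$, and so $r\leq n+h\leq5ph\leq45p^3$. For the last claim, take $r=\lfloor\sqrt m\rfloor$ and use the $r^2$ node indicators as weightings.
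\end{proof}

\section{Conclusions}
Nestedness costs only a constant factor when \SPECC{} is solved along one penalty scale. We have shown that this fails once node weights vary, even for the two-parameter family $\gamma d_v^\theta$, and we have determined the best factor up to constants in each setting of Table~\ref{tab:results}.

Several questions remain. For $m$ weightings, the leading constant in front of $\sqrt m$ lies between $1$ and $\sqrt8$. For node-nestedness the dependence on rank is tight, but the dependence on $m$ alone lies between $m^{1/6}$ and $m^{1/2}$. Our results concern the worst case, and we have not tested the algorithms on data. A nearly linear-time version of Algorithm~\ref{alg:main} would make such tests possible on the largest hypergraphs of~\cite{syv}.

\begin{thebibliography}{99}
\bibitem{amburg} I.~Amburg, N.~Veldt, and A.~R. Benson. Clustering in graphs and hypergraphs with categorical edge labels. In \emph{WWW}, 2020.
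\bibitem{baligacs} J.~Balig\'acs, B.~Bosek, Y.~Disser, A.~E. Feldmann, G.~Gutowski, K.~K\k{e}pi\'nska, P.~Putra, and A.~Zych-Pawlewicz. Online and incremental fractional vertex cover on trees. arXiv:2608.24630, 2026.
\bibitem{bye} R.~Bar-Yehuda and S.~Even. A local-ratio theorem for approximating the weighted vertex cover problem. \emph{Annals of Discrete Mathematics}, 25, 1985.
\bibitem{crane} A.~Crane, B.~Lavallee, B.~D. Sullivan, and N.~Veldt. Overlapping and robust edge-colored clustering in hypergraphs. In \emph{WSDM}, 2024.
\bibitem{ezra} T.~Ezra, S.~Leonardi, M.~Paw{\l}owski, M.~Russo, and S.~W. Umboh. Universal optimization for non-clairvoyant subadditive joint replenishment. arXiv:2407.15809, 2024.
\bibitem{han} S.~Han and N.~Veldt. An improved combinatorial algorithm for edge-colored clustering in hypergraphs. arXiv:2603.03273, 2026.
\bibitem{imm} N.~Immorlica, M.~Mahdian, and V.~S. Mirrokni. Limitations of cross-monotonic cost-sharing schemes. \emph{ACM Transactions on Algorithms}, 4(2), 2008.
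\bibitem{jia} L.~Jia, G.~Lin, G.~Noubir, R.~Rajaraman, and R.~Sundaram. Universal approximations for TSP, Steiner tree, and set cover. In \emph{STOC}, 2005.
\bibitem{lee} C.~Lee, Y.~Shin, and H.-C. An. Improved algorithms for overlapping and robust clustering of edge-colored hypergraphs: An LP-based combinatorial approach. In \emph{NeurIPS}, 2025.
\bibitem{lin} G.~Lin, C.~Nagarajan, R.~Rajaraman, and D.~P. Williamson. A general approach for incremental approximation and hierarchical clustering. \emph{SIAM Journal on Computing}, 39(8), 2010.
\bibitem{moulin} H.~Moulin and S.~Shenker. Strategyproof sharing of submodular costs: Budget balance versus efficiency. \emph{Economic Theory}, 18(3), 2001.
\bibitem{peters} D.~Peters and P.~Skowron. Proportionality and the limits of welfarism. In \emph{EC}, 2020.
\bibitem{plaxton} C.~G. Plaxton. Approximation algorithms for hierarchical location problems. \emph{Journal of Computer and System Sciences}, 72(3), 2006.
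\bibitem{rs} T.~Roughgarden and M.~Sundararajan. Approximately efficient cost-sharing mechanisms. arXiv:cs/0606127, 2006.
\bibitem{syv} A.~Sairam, S.~Yalam, and N.~Veldt. Edge-colored clustering with soft-penalized node deletions. arXiv:2611.41816, 2026.
\bibitem{topkis} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26(2), 1978.
\bibitem{veldt} N.~Veldt. Optimal LP rounding and linear-time approximation algorithms for clustering edge-colored hypergraphs. In \emph{ICML}, 2023.
\end{thebibliography}

\end{document}
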